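# THE EFFECTIVE DIMENSION OF DISCRETE-CONTINUOUS MODELS WITH LUMPY ADJUSTMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic programs with a fixed number of liquid assets and an arbitrary number $N$ of illiquid assets, where adjusting means selling the illiquid portfolio and choosing a new one. Rewards are bounded, Lipschitz, smooth in cash, additive in the services of the inherited portfolio, and strongly concave in the new one. The value function need not be concave, and grid methods have cost exponential in $N$. We prove that three conditions together remove this curse of dimensionality: logit taste shocks, an income shock with a Lipschitz density, and uniform invertibility of the non-adjusters' Euler equation. Globally $\varepsilon$-optimal decisions at a given state can then be computed with a number of evaluations that does not depend on $N$. This number is polynomial in $1/\varepsilon$ if the horizon is fixed, or if the other shocks take a fixed number of equally likely values. It is quasi-polynomial otherwise. The exponent contains an effective dimension in place of $N$, whose order is optimal for small taste shocks. If any one of the three conditions is dropped, some three-period problems require exponentially many evaluations.

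**Key Words:** discrete and continuous choices, curse of dimensionality, Euler equation, secondary kinks, taste shocks

**JEL Classification:** C61, C63, D15

## 1. Introduction

Households trade houses infrequently, and firms reset many prices at once (Kaplan and Violante, 2014; Midrigan, 2011). Models of such behavior combine a discrete choice of whether to adjust with a continuous choice of where to adjust to. The leading solution technique is the endogenous grid method (EGM) of Carroll (2006), extended to discrete choices by Iskhakov et al. (2017), Druedahl and Jørgensen (2017) and others.

Dobrescu and Shanker (2024) put multidimensional discrete-continuous EGM on a general footing. They describe the value function as an upper envelope over future discrete choices, give conditions under which the Euler equation can be inverted, and remove its sub-optimal roots by a 'rooftop cut'. Their motivation is the curse of dimensionality. EGM lowers the cost of each grid point, but a model with $N$ illiquid assets still needs exponentially many points. This leaves open whether the exponential cost belongs to the method or to the problem.

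Two obstacles stand in the way of dropping the grid. First, decisions jump when the agent switches between plans for the future, which creates 'secondary kinks' in the value function. Noise is known to help smooth kinks (Iskhakov et al., 2017). However, income risk moves the state in one direction, while a kink can face in any of the other $N$. Second, even a smooth non-concave function of $N$ variables generally takes exponentially many evaluations to maximize (Nemirovski and Yudin, 1983).

We overcome both obstacles for the lumpy adjustment models of Section 2. In these models the number of liquid assets is fixed, and rewards are bounded, Lipschitz and smooth in cash. Rewards are also additive in the services of the inherited portfolio and $\mu$-strongly concave in the new one.

Our first contribution is a regularity theorem. Suppose the Euler equation of non-adjusters is invertible with modulus $\gamma$. Every jump in their decisions then causes a jump in the marginal value of cash, and income risk of scale $\tau$ limits the total size of those jumps. Together with taste shocks of scale $\sigma$, this makes the continuation value on any scenario tree smooth in the entire stream of state-contingent payoffs from the portfolio. The bound depends neither on $N$ nor on the tree (Theorem 1).

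Our second and main contribution is a global solution method whose cost is governed by the *effective dimension*

$$r=\frac{c}{\mu}\left(\frac1\sigma+\frac1{\gamma^2\tau^3}\right),\tag{1}$$

where $c$ does not depend on $N$ or the horizon. With horizon $T$ and arbitrary Markov shocks, the method finds $\varepsilon$-optimal decisions at a given state using $\varepsilon^{-r-cT}$ evaluations. If the Markov shock has $J$ equally likely successors, it uses $\varepsilon^{-r-c\log J}$ evaluations even when $T=\infty$. The remaining arithmetic is linear in $N$ (Theorem 2).

Third, we show that these conditions are needed. The exponent must grow like $1/(\mu\sigma)$. If taste shocks, income risk or invertibility is removed, no algorithm is polynomial in $N$ and $1/\varepsilon$ (Theorem 3). Invertibility was introduced to make EGM well-defined, but it also affects what any algorithm can achieve.

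General dynamic programs are subject to the curse of dimensionality (Chow and Tsitsiklis, 1989). Randomization breaks it when all choices are discrete (Rust, 1997; Kearns et al., 2002), although Bray (2022) shows that Rust's assumptions make most states nearly memoryless. Here all $N$ illiquid states persist without noise. Dimension-free bounds are also known for concave problems (Lan and Zhou, 2021; Barros and Guigues, 2026; Barros et al., 2026). For mixed discrete-continuous problems, the general bounds of Zhang and Sun (2022) are exponential in the state dimension. We know of no earlier global guarantee for non-concave lumpy adjustment models that is polynomial in both $N$ and $1/\varepsilon$.

Several ingredients have precedents. Abernethy et al. (2014) bound the Hessian trace of a perturbed maximum by integrating by parts. Vavasis (1992) exploits non-convexity that is confined to a few fixed directions. Gelfand and Mitter (1991) add noise to stochastic approximation to obtain asymptotic global convergence. Achab (2023) gives a relative of our inequality (9) for sums of log-concave functions. We also use the regret bound of Hazan et al. (2007), sample compression (Littlestone and Warmuth, 1986), and the hidden-bump method of Nemirovski and Yudin (1983).

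Section 2 sets up the problem and Section 3 states the regularity theorem. Section 4 presents the algorithm, its cost and the lower bounds. Section 5 gives two applications and Section 6 concludes. All proofs are in the Appendix.

## 2. General setup and preliminary considerations

**2.1. Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\partial$ for a supergradient. The variance of a random vector is the trace of its covariance matrix. Subscripts $f$ and $h$ indicate liquid and illiquid variables. The letter $c$ denotes constants that depend only on the parameters $G,\beta,K,n$ below. All primitives are measurable.

**2.2. The dynamic optimization problem.** Time is $t=0,\dots,T$ with $T\le\infty$, and the discount factor is $\beta\in(0,1)$. The problem consists of the following.

1. A state $x=(w,m_f,m_h)$. The shock $w$ is an exogenous Markov process on an arbitrary space and includes the date. Liquid assets are $m_f\in[-2,2]^n$. Illiquid assets are $m_h\in Y_h$, where $Y_h\subset\mathbb R^N$ is compact and convex.
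2. A set of $K$ discrete choices $d$. Given $w$, each is either *adjusting* or *non-adjusting*.
3. Resources $\bar m=m_f+\psi(w,d,m_h)$, where $\psi$ represents dividends or sale proceeds.
4. A post-state $(y_f,y_h)\in Y_f\times Y_h$, where $Y_f=[0,1]^n$. A non-adjuster chooses $y=y_f$ and keeps $y_h=m_h$. An adjuster chooses $y=(y_f,y_h)$. The constraints may bind.
5. A reward $u(w,d,\bar m,y)+\phi(w,d,m_h)$, where $\phi$ represents services from the inherited portfolio.
6. Transitions $m_h'=y_h$ and $m_f'=F(w',d,y_f)+\xi'$. The income shocks $\xi$ are i.i.d. and independent of $w$.

An adjuster's continuous decision thus depends on assets only through $\bar m$, the 'active state' of Dobrescu and Shanker (2024). With logit taste shocks of scale $\sigma$, the Bellman equation is

$$\begin{aligned}
W(w,d,y_f,y_h)&=\beta\,\mathbb E\big[V(w',F(w',d,y_f)+\xi',y_h)\mid w\big],\\
Q(x,d,y)&=u(w,d,\bar m,y)+\phi(w,d,m_h)+W(w,d,y_f,y_h),\\
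v(x,d)&=\max_yQ(x,d,y),\qquad V(x)=\operatorname{smax}_d v(x,d).
\end{aligned}\tag{BE}$$

Here $W=0$ at date $T$, and $\operatorname{smax}_dv_d=\sigma\log\big(K^{-1}\sum_de^{v_d/\sigma}\big)$. For $\sigma=0$, smax is the maximum.

We maintain two assumptions throughout.

**Assumption (D.1)** Units are such that $F$, $\xi$ and $\psi$ take values in $[-1,1]^n$, and $u$ is defined for $\bar m\in[-4,4]^n$. For some $G\ge1$, we have $|u|,|\phi|\le G$, and $u,\phi,\psi,F$ are $G$-Lipschitz in the asset variables. The derivatives $\nabla u$ and $\nabla^2u$ with respect to $\bar m$ exist and are continuous in $(\bar m,y)$. The operator norm of $\nabla^2u$ is at most $G$.

**Assumption (D.2)** In $m_h$, the function $\phi$ is concave and $\psi$ is affine. For adjusters, $u+\frac\mu2\|y_h\|^2$ is concave in $y_h$, where $\mu>0$.

The three conditions of interest are as follows.

**Assumption (S.1)** *(Taste shocks)* $\sigma>0$.

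**Assumption (S.2)** *(Income risk)* $\xi$ has a Lipschitz density $\rho$ on $\mathbb R^n$, with $\int\|\nabla\rho\|\le1/\tau$.

**Assumption (S.3)** *(Invertibility)* For some $\gamma>0$ and every non-adjusting $d$,
$$\|\nabla u(w,d,\bar m,y_f)-\nabla u(w,d,\bar m,\tilde y_f)\|\ge\gamma\|y_f-\tilde y_f\|.$$

Without loss of generality, $\mu,\tau,\gamma\le1$. If $n=0$, then S.2 and S.3 are void and we set $\tau=\gamma=1$.

In the unconstrained region, condition (15) of Dobrescu and Shanker (2024) asks that the cross-derivative of $u$ in $(\bar m,y_f)$ be non-singular. Assumption S.3 is a uniform, global form of this requirement. For $u=U(\bar m-y_f)$ and $n=1$, it holds when $U''\le-\gamma$.

**2.3. What it means to solve the model.** A table of the policy function would itself be exponentially large. Following Kearns et al. (2002), we therefore solve the model at a given state $x$. An *$\varepsilon$-solution* is a random collection $(\hat v_d,\hat y_d)_d$ with

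$$\mathbb E\max_d|\hat v_d-v(x,d)|\le\varepsilon,\qquad \mathbb E\max_d\big[v(x,d)-Q(x,d,\hat y_d)\big]\le\varepsilon.$$

An *evaluation* is a draw of $w'$ given $w$, a projection onto $Y_h$, or a value of $u,\phi,\psi$ or $F$. A value comes with a supergradient of norm at most $G$ in the illiquid variable, componentwise for $\psi$. The parameters and the law of $\xi$ are known. The *cost* of an algorithm is its worst-case number of evaluations.

## 3. Invertibility and smoothness of the continuation value

**3.1. The portfolio as a stream of payoffs.** A *scenario tree* is a finite tree in which each node $\nu$ carries a shock $w_\nu$. All leaves have the same depth, and every other node has a set $\mathrm{ch}(\nu)$ of $J$ equally likely children. Consider the model in which $w$ follows the tree, while income and taste shocks keep their laws.

For each node and adjusting choice, restrict the post-state to a non-empty compact *menu* $\mathcal Y_{\nu d}\subset Y_f\times Y_h$. The whole set is an admissible menu. Let $\hat V_\nu$ and $\hat W_{\nu d}$ be the resulting value functions. The function $\hat W_{\nu d}$ is defined on all of $Y_f\times Y_h$ and depends only on menus strictly below $\nu$.

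Fix a non-leaf node $o$, a choice $d_o$ and liquid savings $y_f$. Until the next adjustment, a portfolio $y_h$ matters only through the numbers

$$z_{\nu d0}(y_h)=\phi(w_\nu,d,y_h),\qquad z_{\nu dk}(y_h)=\psi_k(w_\nu,d,y_h),\quad 1\le k\le n,$$

where $\nu$ ranges over the nodes strictly below $o$. Call $i=(\nu,d,k)$ a *service index* if $k=0$ and a *cash index* otherwise. Let $P$ be the projection that sets service entries to zero, and write $z^{\rm cash}_{\nu d}=(z_{\nu dk})_{k\ge1}$.

We now treat $z$ as a free variable in the set $\mathcal Z$ of vectors whose cash entries lie in $[-2,2]$. Define, by backward induction,

$$\begin{aligned}
Q_{\nu d}(m_f,y)&=u(w_\nu,d,m_f+z^{\rm cash}_{\nu d},y)+z_{\nu d0}+C_{\nu d}(y),\\
V_\nu(m_f)&=\operatorname{smax}_d\max_yQ_{\nu d}(m_f,y).
\end{aligned}\tag{2}$$

For adjusters, $y\in\mathcal Y_{\nu d}$ and $C_{\nu d}=\hat W_{\nu d}$, which does not depend on $z$. For non-adjusters, $y\in Y_f$ and

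$$C_{\nu d}(y)=\frac\beta J\sum_{\nu'\in\mathrm{ch}(\nu)}\int V_{\nu'}\big(F(w_{\nu'},d,y)+\xi\big)\rho(\xi)\,d\xi.\tag{3}$$

Let $\Phi(z)$ be the right side of (3) at $(o,d_o,y_f)$. By construction, $\hat W_{od_o}(y_f,y_h)=\Phi(z(y_h))$.

For a node $\nu$ that is $t_\nu$ periods below $o$, put $p_\nu=(\beta/J)^{t_\nu}$. Give $i=(\nu,d,k)$ the probability $\pi_i=t_\nu p_\nu/Z$. The normalizing constant satisfies $Z\le K(n+1)/(1-\beta)^2$. Finally, set

$$\langle z,\tilde z\rangle_\pi=\sum_i\pi_iz_i\tilde z_i,\qquad B=\frac{2GK(n+1)}{(1-\beta)^2}.$$

**3.2. Main result on smoothness.**

**Theorem 1. (Smoothing of secondary kinks)** *Let D.1–D.2 and S.1–S.3 hold. For every scenario tree and all menus, $\Phi$ is continuously differentiable on $\mathcal Z$. Its gradient $\lambda(z)$ with respect to $\langle\cdot,\cdot\rangle_\pi$ satisfies $|\lambda_i|\le B$, and $\lambda_i\ge0$ for service indices. For all $z,\tilde z\in\mathcal Z$,*

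$$-\frac B2\|P(\tilde z-z)\|_\pi^2\;\le\;\Phi(\tilde z)-\Phi(z)-\langle\lambda(z),\tilde z-z\rangle_\pi\;\le\;\frac L2\|\tilde z-z\|_\pi^2,\tag{4}$$

*where $L=c\,(\sigma^{-1}+\gamma^{-2}\tau^{-3})$.*

We call $\lambda_i$ the *shadow weight* of payoff $i$. To see why (4) suggests an effective dimension, suppose $\phi$ is linear. The right side of (4) is then a quadratic form in $y_h$ whose Hessian has trace at most $LG^2$, because $\pi$ sums to one. At most $LG^2/\mu$ of its eigenvalues can exceed the curvature of the current reward. When $\phi$ is nonlinear, the corresponding directions change with $y_h$, so we cannot place a grid on a fixed subspace. We explore them at random instead.

## 4. Solving the model without a grid on illiquid assets

**4.1. The perturbed Euler iteration.** Fix a node $o$, an adjusting choice $d_o$, resources $\bar m$ and savings $y_f$. In this subsection $y$ denotes the portfolio. The adjuster maximizes the generally non-concave function

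$$f(y)=u(w_o,d_o,\bar m,y_f,y)+\Phi(z(y)),\qquad y\in Y_h.$$

We abbreviate the first term to $u(y)$, and write $\Pi$ for the projection onto $Y_h$.

> **Box 1: Perturbed Euler iteration**
>
> Start from a fixed $y_1\in Y_h$. For $j=1,\dots,\ell$:
>
> 1. Draw an index $i_j$ from $\pi$.
> 2. Compute an approximation $\hat\lambda_{i_j}(y_j)$ to $\lambda_{i_j}(z(y_j))$, with error at most $\ell^{-1/2}$. Draw $\omega_j$ from the normal law with this mean and standard deviation $4B$.
> 3. Set $q_j=\partial u(y_j)+\omega_j\,\partial z_{i_j}(y_j)$ and $y_{j+1}=\Pi\big(y_j+q_j/(\mu j)\big)$.
>
> At a leaf, set $\Phi=0$ and $q_j=\partial u(y_j)$.

The vector $q_j$ estimates the Euler residual. Its noise is large enough for the iteration to behave, with non-negligible probability, as if it knew the shadow weights at the global optimum. Put $\bar L=L+4B$ and $r_0=2G^2\bar L/\mu$.

**Proposition 1. (Global search)** *Under the assumptions of Theorem 1, with probability at least $\frac16(e\ell)^{-r_0}$,*

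$$\max_{j\le\ell}f(y_j)\ge\max_{Y_h}f-\frac{32G^2B^2\log(e\ell)}{\mu\ell}.$$

**4.2. The full algorithm and its cost.** All values are bounded by $\bar V=2G/(1-\beta)$. Let $H$ be the smaller of $T$ and the least integer with $\beta^H\bar V\le\varepsilon/4$.

> **Box 2: Solution at a given state**
>
> 1. Build a scenario tree of depth $H$ from the current shock. If $w'$ is always uniform on a known list of $J\le\varepsilon^{-3}$ values, use these. Otherwise, draw $J=\lceil\varepsilon^{-3}\rceil$ children independently at each node.
> 2. Place grids of mesh $\varepsilon^2$ on $\bar m\in[-3,3]^n$ and $y_f\in Y_f$.
> 3. Work from the leaves to the root. For each node, adjusting choice and grid pair $(\bar m,y_f)$, run Box 1 independently $\lceil6(e\ell)^{r_0}/\varepsilon\rceil$ times, with $\ell=\lceil\varepsilon^{-3/2}\rceil$. Let $\mathcal Y_{\nu d}$ consist of all resulting pairs $(y_f,y_j)$.
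> 4. Return the root values and decisions of the model restricted to these menus.
>
> Values of $\Phi$ are computed from (2)–(3) on a grid of liquid assets. Shadow weights are computed by finite differences.

Maximizing over the menu plays the role of the upper envelope step in EGM. We can now state the main result.

**Theorem 2. (No curse of dimensionality)** *Let D.1–D.2 and S.1–S.3 hold. There are $c=c(G,\beta,K,n)$ and $\varepsilon_0=\varepsilon_0(G,\beta,K,n,\mu,\sigma,\tau,\gamma)>0$ with the following property. Let $r$ be given by (1). For every $N$, every state and every $\varepsilon<\varepsilon_0$, Box 2 returns an $\varepsilon$-solution at a cost of at most*

1. *$\varepsilon^{-r-cT}$, for finite $T$ and arbitrary Markov shocks;*
2. *$\varepsilon^{-r-c\log J}$, for any $T\le\infty$, if $w'$ given $w$ is uniform on a known list of $J$ values;*
3. *$\varepsilon^{-r-c\log(1/\varepsilon)}$, for any $T\le\infty$ and arbitrary Markov shocks.*

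*The number of arithmetic operations is at most $N$ times the same bound.*

**4.3. Lower bounds.** The next result applies to every algorithm, randomized or not, that returns $\varepsilon$-solutions throughout the stated class.

**Theorem 3. (The conditions are needed)** *Let $n=1$, $K=2$, $G=2$ and $T\ge2$. Fix $\beta$, $\mu$, $\sigma>0$, $\tau\le\frac12$ and $\gamma\le\frac15$, and maintain D.1–D.2.*

1. *Under S.1–S.3, suppose $k=\min\{N,\lfloor\beta/(5\mu\sigma)\rfloor\}\ge1$. As $\varepsilon\to0$, the cost is at least a positive constant times $\varepsilon^{-k/2}$.*
2. *Drop any one of S.1, S.2 and S.3, and keep the other two. There is $c'>0$ such that, for all small $\varepsilon$, the cost in dimension $N=\lfloor c'/\varepsilon\rfloor$ is at least $\frac12e^{N/8}$.*

When $\sigma\le\gamma^2\tau^3$, the effective dimension (1) is of order $1/(\mu\sigma)$. Part 1 shows that this order cannot be improved. We do not know whether the powers of $\gamma$ and $\tau$ are optimal.

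## 5. Applications

**5.1. Application 1: Housing frictions with many illiquid assets.** We extend the second application of Dobrescu and Shanker (2024) to $N$ illiquid holdings $h_i\in[\underline h,\bar h]$, where $\underline h>0$. The portfolio's market value and services are

$$A(w,h)=\frac1N\sum_ip_i(w)h_i,\qquad S(w,h)=\frac1N\sum_i\alpha_i(w)\log h_i.$$

Prices lie in $[0,\bar p]$ and weights lie in $[\underline\alpha,\bar\alpha]$, with $\underline\alpha>0$. They may be persistent and correlated in any way.

A non-adjuster receives $U(m_f-y_f)+S(w,h)$. An adjuster who buys $\tilde h$ at proportional cost $\chi$ receives

$$U\big(m_f+A(w,h)-y_f-(1+\chi)A(w,\tilde h)\big)+S(w,\tilde h).$$

Unlike the original model, ours has taste shocks, bounded liquid savings and a bounded income shock satisfying S.2. We also take $U$ to be twice continuously differentiable on $\mathbb R$ with $U''<0$. An example is CRRA utility continued by its second order Taylor polynomial below a consumption floor.

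Set $m_h=h/\sqrt N$. In this variable $A$ is $\bar p$-Lipschitz, while $S$ is $(\bar\alpha/\underline h)$-Lipschitz and $(\underline\alpha/\bar h^2)$-strongly concave. Assumption S.3 follows from $U''<0$ on a compact interval. After a change of liquid units, all assumptions hold with constants independent of $N$, so Theorem 2 applies. A single income shock suffices for any number of assets.

**5.2. Application 2: Multiproduct menu costs.** As in Midrigan (2011), a firm pays one fixed cost to reset all its log prices $h\in[-1,1]^N$. Let the cost have a logit component, and let profits be $-N^{-1}\sum_i(h_i-h_i^*(w))^2$, with targets $h_i^*\in[-1,1]$.

Here $n=0$. With $m_h=h/\sqrt N$, the constants $G$ and $\mu$ do not depend on $N$. The effective dimension of the firm's problem is therefore $c(1+1/\sigma)$, whatever the number of products. No symmetry across the target processes is required.

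## 6. Conclusions

In the lumpy adjustment models studied here, the number of illiquid assets does not govern the cost of a global solution. That cost is governed by the size of the shocks, the curvature of rewards and the invertibility of the Euler equation.

These are complexity results. The exponent can be large at realistic parameters, and we have not tested the algorithm numerically. We do not cover unbounded rewards, a growing number of liquid assets, or a separate fixed cost for each asset. For an infinite horizon with arbitrary Markov shocks, our bound is independent of $N$ but only quasi-polynomial in $1/\varepsilon$.

## Appendix: Proofs

### A.1. Proof of Theorem 1

*Step 1: Softening.* For $\theta>0$, replace each $\max_yQ_{\nu d}$ in (2) by $\theta\log\int e^{Q_{\nu d}/\theta}dy$. Here $dy$ is a probability measure with full support on $Y_f$ or $\mathcal Y_{\nu d}$. Leave the adjusters' functions $C_{\nu d}$ unchanged. All functions in (2)–(3) are now twice continuously differentiable in $(m_f,z)$. We prove the bounds uniformly in $\theta$.

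At a given $(\nu,m_f)$, let $d$ follow the logit probabilities. Given $d$, let $y$ have density proportional to $e^{Q_{\nu d}/\theta}$. Write $\mathsf E$ for the joint expectation. Along any line in $(m_f,z)$, direct differentiation gives

$$V'=\mathsf EQ',\qquad V''=\mathsf EQ''+\frac1\theta\,\mathsf E_d\operatorname{Var}_y(Q')+\frac1\sigma\operatorname{Var}_d(\mathsf E_yQ').\tag{5}$$

In particular, $\nabla V_\nu=\mathsf E\nabla u$ has norm at most $G$.

*Step 2: Income risk bounds the jumps in marginal utility.* Apply (5) to each coordinate of $m_f$, sum, and discard the last term, which is non-negative. This gives

$$\frac1\theta\,\mathsf E_d\operatorname{Var}_y(\nabla u)\le\operatorname{tr}\nabla^2V_\nu+nG.$$

Evaluate at $m_f=b+\xi$, with $b\in[-1,1]^n$, and integrate against $\rho$. Integration by parts gives

$$\int\rho\operatorname{tr}\nabla^2V_\nu=-\int\nabla\rho\cdot\nabla V_\nu\le G/\tau.$$

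Hence

$$\int\frac1\theta\,\mathsf E_d\operatorname{Var}_y(\nabla u)\,\rho(\xi)\,d\xi\le\frac{(n+1)G}\tau.\tag{6}$$

*Step 3: Invertibility extends this bound to every payoff direction.* Fix a direction $\zeta$ for $z$, and denote derivatives along it by dots. Let $|\zeta_\nu|$ be the Euclidean norm of the entries of $\zeta$ at node $\nu$. Define

$$s_\nu=|\zeta_\nu|+\frac\beta J\sum_{\nu'\in\mathrm{ch}(\nu)}s_{\nu'}=\sum_{\nu'\succeq\nu}\frac{p_{\nu'}}{p_\nu}|\zeta_{\nu'}|,$$

where the last sum covers $\nu$ and its descendants. We have

$$\dot Q_{\nu d}=\zeta^{\rm cash}_{\nu d}\cdot\nabla u+\zeta_{\nu d0}+\dot C_{\nu d}.$$

Backward induction therefore gives $|\dot Q_{\nu d}|\le2Gs_\nu$ and $|\dot V_\nu|\le2Gs_\nu$.

By S.2, $\int|\rho(a-b)-\rho(a-\tilde b)|\,da\le\|b-\tilde b\|/\tau$. For non-adjusters, (3) and S.3 then give

$$|\dot C_{\nu d}(y)-\dot C_{\nu d}(\tilde y)|\le\frac{2G^2s_\nu}\tau\|y-\tilde y\|\le\frac{2G^2s_\nu}{\gamma\tau}\|\nabla u(y)-\nabla u(\tilde y)\|.$$

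For adjusters, $\dot C_{\nu d}=0$. In both cases,

$$|\dot Q_{\nu d}(y)-\dot Q_{\nu d}(\tilde y)|\le\frac{3G^2s_\nu}{\gamma\tau}\|\nabla u(y)-\nabla u(\tilde y)\|.$$

A variance is half the mean squared distance between two independent copies, so

$$\operatorname{Var}_y(\dot Q_{\nu d})\le\frac{9G^4s_\nu^2}{\gamma^2\tau^2}\operatorname{Var}_y(\nabla u).\tag{7}$$

*Step 4: Summing over the tree.* Let $M_\nu$ be the positive part of $\sup_{b\in[-1,1]^n}\int\ddot V_\nu(b+\xi)\rho(\xi)\,d\xi$. We have

$$\ddot Q_{\nu d}=\zeta^{\rm cash}_{\nu d}\cdot\nabla^2u\,\zeta^{\rm cash}_{\nu d}+\ddot C_{\nu d},\qquad \ddot C_{\nu d}\le\frac\beta J\sum_{\nu'\in\mathrm{ch}(\nu)}M_{\nu'}.$$

Combining (5), (6) and (7),

$$M_\nu\le\frac\beta J\sum_{\nu'\in\mathrm{ch}(\nu)}M_{\nu'}+L_0s_\nu^2,\qquad L_0=G+\frac{4G^2}\sigma+\frac{9(n+1)G^5}{\gamma^2\tau^3}.$$

It follows that $\ddot\Phi\le L_0\sum_\nu p_\nu s_\nu^2$. By the Cauchy–Schwarz inequality,

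$$p_\nu s_\nu^2\le\frac1{1-\beta}\sum_{\nu'\succeq\nu}p_{\nu'}|\zeta_{\nu'}|^2.$$

Each node $\nu'$ occurs in $t_{\nu'}$ of these sums. Thus

$$\ddot\Phi\le\frac{L_0Z}{1-\beta}\|\zeta\|_\pi^2\le L\|\zeta\|_\pi^2.$$

For the lower bound, (5) gives $\ddot V_\nu\ge\mathsf E\ddot Q$. By induction,

$$\ddot\Phi\ge-G\sum_\nu p_\nu|(P\zeta)_\nu|^2\ge-B\|P\zeta\|_\pi^2.$$

Taking $\zeta$ to be a coordinate vector in Step 3 gives $|\partial\Phi/\partial z_i|\le2Gp_\nu\le B\pi_i$. Also, $\Phi$ is non-decreasing in each service entry.

*Step 5: The limit.* The functions $Q_{\nu d}$ are equicontinuous in $y$ on compact sets, uniformly in $\theta$. By backward induction, the softened $\Phi$ converges to the original one as $\theta\to0$. Its first and second derivatives are uniformly bounded. By the Arzelà–Ascoli theorem the gradients converge too, and all the inequalities pass to the limit. ∎

### A.2. Proof of Proposition 1

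Let $y^*$ maximize $f$, and put $z^*=z(y^*)$ and $\lambda^*=\lambda(z^*)$. Write $s=4B$ for the standard deviation in Box 1.

*Step 1: A concave minorant.* Define

$$\begin{aligned}
g(y)&=u(y)+\Phi(z^*)+\langle\lambda^*,z(y)-z^*\rangle_\pi-\tfrac B2\|P(z(y)-z^*)\|_\pi^2,\\
\bar\lambda(y)&=\lambda^*-BP(z(y)-z^*),\\
\delta(y)&=\lambda(z(y))-\bar\lambda(y).
\end{aligned}\tag{8}$$

Service entries are concave in $y$ and have non-negative weights, while cash entries are affine. Hence $g$ is $\mu$-strongly concave, with supergradient $\partial u+\sum_i\pi_i\bar\lambda_i\,\partial z_i$. Moreover, $g(y^*)=f(y^*)$, $|\bar\lambda_i|\le3B$ and $|\delta_i|\le4B$.

Consider the function

$$D(z)=\Phi(z)-\Phi(z^*)-\langle\lambda^*,z-z^*\rangle_\pi+\tfrac B2\|P(z-z^*)\|_\pi^2.$$

By (4), $D\ge0$ on $\mathcal Z$, and its curvature is at most $L+B\le\bar L$. At $z(y)$, its value is $f(y)-g(y)$ and its gradient is $\delta(y)$. The point $\tilde z=z(y)-\delta(y)/\bar L$ lies in $\mathcal Z$, since $\bar L\ge4B$. Therefore

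$$0\le D(\tilde z)\le D(z(y))-\frac{\|\delta(y)\|_\pi^2}{2\bar L},$$

which rearranges to

$$\big[f(y^*)-f(y)\big]+\frac{\|\delta(y)\|_\pi^2}{2\bar L}\le g(y^*)-g(y).\tag{9}$$

*Step 2: An informed iteration.* Let $\mathbb P$ be the law of $(i_j,\omega_j)_{j\le\ell}$ in Box 1. Let $\mathbb P^*$ be the law obtained when $\omega_j$ has mean $\bar\lambda_{i_j}(y_j)$ instead. Under $\mathbb P^*$, the conditional mean of $q_j$ is a supergradient of $g$ at $y_j$, and

$$\mathbb E^*\|q_j\|^2\le(G+3BG)^2+G^2s^2\le2G^2s^2.$$

Put $a_j=\mathbb E^*\|y_j-y^*\|^2$. Strong concavity and non-expansiveness of $\Pi$ give

$$\mathbb E^*[g(y^*)-g(y_j)]\le\frac{\mu(j-1)}2a_j-\frac{\mu j}2a_{j+1}+\frac{G^2s^2}{\mu j}.$$

Let $X=\sum_{j\le\ell}[f(y^*)-f(y_j)]\ge0$. Summing over $j$ and using (9),

$$\frac{2\bar L}{s^2}\,\mathbb E^*X+\frac1{s^2}\sum_j\mathbb E^*\|\delta(y_j)\|_\pi^2\le r_0\log(e\ell).\tag{10}$$

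*Step 3: Change of measure.* By the chain rule for relative entropy,

$$\mathrm{KL}(\mathbb P^*\|\mathbb P)=\sum_j\frac{\mathbb E^*\|\hat\lambda(y_j)-\bar\lambda(y_j)\|_\pi^2}{2s^2}\le\frac1{s^2}\sum_j\mathbb E^*\|\delta(y_j)\|_\pi^2+1.$$

Jensen's inequality and (10) now yield

$$\mathbb Ee^{-2\bar LX/s^2}\ge\exp\Big(-\frac{2\bar L}{s^2}\mathbb E^*X-\mathrm{KL}(\mathbb P^*\|\mathbb P)\Big)\ge e^{-1}(e\ell)^{-r_0}=:p.$$

A variable in $[0,1]$ with mean at least $p$ is at least $p/2$ with probability at least $p/2$. On that event,

$$X\le\frac{s^2}{2\bar L}\big(r_0\log(e\ell)+2\big)\le\frac{2G^2s^2}\mu\log(e\ell).$$

The best iterate loses at most $X/\ell$, and $p/2\ge\frac16(e\ell)^{-r_0}$. At a leaf, $f=g=u$ and Step 2 alone proves the claim. ∎

### A.3. Proof of Theorem 2

Below, $o(\varepsilon)$ is uniform over models with the given parameters. In particular, it is uniform in $N$ and $T$. Truncating at depth $H$ changes the initial $Q$ by at most $\varepsilon/4$. It therefore suffices to solve the truncated model with error $o(\varepsilon)$, and $V,W,v$ now refer to that model.

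*Step 1: Computing values and shadow weights.* In (2)–(3), restrict non-adjusters to a grid of mesh $\eta$, and round $\xi$ to such a grid. Store the computed values of $\hat W_{\nu d}$ on each menu for use at earlier nodes.

The function $V_\nu$ is $G$-Lipschitz, and $Q_{\nu d}$ is $(G+G^2)$-Lipschitz in $y_f$. Each period thus adds an error of at most $c\eta$. Errors from later periods, including those in stored values, are discounted. So $\Phi$ is computed with error at most $c\eta$.

By (4), a forward difference in coordinate $i$ with step $1/(\bar L\sqrt\ell)$, divided by $\pi_i$, is within $1/(2\sqrt\ell)$ of $\lambda_i$. Choose $\eta$ so that the error in $\Phi$ is at most $\min_i\pi_i/(4\bar L\ell)$. The accuracy required in Box 1 is then met. Since $\pi_i\ge(\beta/J)^H/Z$, we may take $1/\eta=c\bar L\ell(J/\beta)^H$. All numerical errors in values are then $o(\varepsilon)$.

Only one term of the sum defining $\Phi$ depends on $z_i$. Consequently, $\hat\lambda_i$ uses only the subtree of the child of $o$ that contains the node of $i$.

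*Step 2: The menus are nearly optimal.* Condition on the tree and on the menus below a node. By Proposition 1, the probability that all runs for a given grid pair fail is at most $e^{-1/\varepsilon}$. There are at most $\exp(c\log^2(1/\varepsilon))$ combinations of node, choice and grid pair. With probability $1-o(\varepsilon)$, every combination therefore has a successful run.

On this event, round $\bar m$ and the optimal $y_f$ to the grids. For all $\nu$, all adjusting $d$ and all $\bar m\in[-3,3]^n$, we obtain

$$\max_{Y_f\times Y_h}(u+\hat W_{\nu d})-\max_{\mathcal Y_{\nu d}}(u+\hat W_{\nu d})\le c\varepsilon^2+\frac{32G^2B^2\log(e\ell)}{\mu\ell}=o(\varepsilon).$$

Let $R_\nu$ be the supremum of the left side over $d$ and $\bar m$. Since $R_\nu\le2\bar V$ always, $\mathbb ER_\nu=o(\varepsilon)$.

If the tree is exact, backward induction on the same event gives $0\le V-\hat V_\nu\le o(\varepsilon)$ everywhere, and likewise for $W$. This proves accuracy in that case.

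*Step 3: A sampled tree does not overfit.* For a node at depth $t$ with shock $w$, define

$$\Delta_t=\sup_{w,m_f,m_h}\mathbb E\,\big|\hat V_\nu(m_f,m_h)-V(w,m_f,m_h)\big|,\qquad\Delta_{H+1}=0.$$

The subtrees of its children, together with their menus, are i.i.d. For a deterministic post-state $y$, the value $\hat W_{\nu d}(y)$ is thus an average of $J$ i.i.d. terms in $[-\bar V,\bar V]$. Their mean $\bar W_d(y)$ is within $\beta\Delta_{t+1}$ of $W(w,d,y)$.

A menu point is random, but it comes from one run of Box 1. The indices of that run are drawn independently of the tree. By Step 1, the run uses the subtrees of at most $\ell$ children. Condition on its indices, its standardized normal draws and those subtrees. The menu point is then fixed, and the other terms remain i.i.d. with mean $\bar W_d(y)$.

Hence $\hat W_{\nu d}(y)-\bar W_d(y)$ is the sum of two parts. One is at most $2\bar V\ell/J$ in absolute value. By Hoeffding's lemma, the other is sub-Gaussian with variance proxy $\bar V^2/J$.

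Fix a state $x$ at $\nu$. For non-adjusters, let $\mathcal L_d=Y_f\times\{m_h\}$. For adjusters, let $\mathcal L_d$ be the menu together with one true maximizer of $Q(x,d,\cdot)$. Set

$$\Xi=\max_d\sup_{y\in\mathcal L_d}|\hat W_{\nu d}(y)-W(w,d,y)|.$$

Replacing $Y_f$ by its grid changes $\Xi$ by at most $c\varepsilon^2$, and leaves $S\le\varepsilon^{-c(1+r_0)}$ points. The maximal inequality for sub-Gaussian variables gives

$$\mathbb E\,\Xi\le\beta\Delta_{t+1}+c\varepsilon^2+\frac{2\bar V\ell}J+\bar V\sqrt{\frac{2\log(2S)}J}=\beta\Delta_{t+1}+o(\varepsilon).$$

For each $d$, the restricted value differs from $v(x,d)$ by at most $\Xi+R_\nu$. The restricted decision loses at most $2\Xi+R_\nu$. Since smax is non-expansive in the maximum norm, $\Delta_t\le\beta\Delta_{t+1}+o(\varepsilon)$. Thus every $\Delta_t$ is $o(\varepsilon)$, and so are both errors at the root.

*Step 4: Cost.* There are at most $(H+1)J^H$ nodes, and each menu is generated by at most $S$ iterates. Each iterate requires a bounded number of values of $\Phi$ and one update in $\mathbb R^N$. One value of $\Phi$ takes at most $c(H+1)J^HS\eta^{-3n}$ evaluations and scalar operations.

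Since $\beta^{-H}\le c/\varepsilon$, the total is at most $\varepsilon^{-c(1+r_0)}J^{cH}$ for small $\varepsilon$. With a suitable constant in (1), this is at most $\varepsilon^{-r}J^{cH}$. The three bounds follow from $H\le T$, $H\le c\log(1/\varepsilon)$, and the choice of $J$ in Box 2. ∎

### A.4. Proof of Theorem 3

*Hiding a peak.* Consider models indexed by a random parameter $a$. Suppose they return the same values and supergradients as a reference model, except for the date 0 reward on a set $U_a$ of portfolios. Suppose also that $\mathbb P(y\in U_a)\le p$ for every $y$, and that every portfolio outside $U_a$ loses at least $4\varepsilon$.

By Markov's inequality, an $\varepsilon$-solution lies in $U_a$ with probability at least $3/4$. Until it first queries a point of $U_a$, an algorithm behaves as it does on the reference model. Counting its $C$ queries and its output, we obtain

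$$(C+1)\,p\ge3/4.\tag{11}$$

In the models below, $d\in\{-1,1\}$. Unless stated otherwise, both choices are adjusting, $u=-\frac\mu2\|y_h\|^2$, and $\phi=\psi=F=0$. Income has the triangular density on $[-1,1]$, which satisfies S.2 with $\tau=\frac12$. We write $y$ for the date 0 portfolio and $W(y)$ for its continuation value.

*Part 1.* Let $Y_h=[-b,b]^k$, with $b=\min\{\sigma,1/(2\sqrt k)\}$, padded with zeros if $k<N$. At date 1, the shock selects $i$ uniformly from $\{1,\dots,k\}$, and $\phi=d\,m_{h,i}$. Then

$$W(y)=\frac\beta k\sum_i\sigma\log\cosh(y_i/\sigma),\qquad\nabla^2W\succeq\frac{2\beta}{5k\sigma}I\succeq2\mu I\quad\text{on }Y_h.$$

The reference reward at date 0 is $-W(y)$. With $\delta=\sqrt{32\varepsilon/\mu}$, model $a$ adds the bump

$$\frac{\mu\delta^2}8\Big(1-\frac{\|y-a\|^2}{\delta^2}\Big)_+^2.$$

This function is continuously differentiable, has height $4\varepsilon$, and has Hessian at most $\mu I$ almost everywhere. So D.1–D.2 hold for small $\varepsilon$, and S.3 is void.

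Draw $a$ uniformly from the centers of $\lfloor b/\delta\rfloor^k$ disjoint open balls of radius $\delta$ in $Y_h$. Inequality (11) gives $C+1\ge\frac34\lfloor b/\delta\rfloor^k$.

*Part 2.* Let $Y_h$ be the ball of radius $\frac12$ about zero. The date 1 shock selects $i$ uniformly from $\{1,\dots,N\}$ and retains it thereafter. In each case we construct a continuation value satisfying, for large $N$,

$$\frac\kappa N\sum_i|y_i|\;\le\;W(y)-W(0)\;\le\;\frac\kappa{\sqrt N}\|y\|+\frac\mu2\|y\|^2,\tag{12}$$

where $\kappa\in(0,1]$ does not depend on $N$.

If S.1 is dropped, take $\sigma=0$ and $\phi=d\,m_{h,i}$ at date 1. Then $W(y)=\beta N^{-1}\sum_i|y_i|$, so (12) holds with $\kappa=\beta$.

In the other two cases, both choices at date 1 are non-adjusting. If S.2 is dropped, take $\xi=0$ and $u=\bar my_f/5$ at date 1. This satisfies S.3, and the reward vanishes because $\bar m=0$. If S.3 is dropped, keep the income shock and take $u=0$ at date 1. In both cases, let $F=y_f-\frac12$ between dates 1 and 2. At date 2, set

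$$u=\frac{d\,\bar m}5-\frac\mu2\|y_h\|^2,\qquad\phi=\frac{d\,m_{h,i}}5.$$

The function $\Lambda(t)=\mathbb E\,\sigma\log\cosh\big((t+\xi)/(5\sigma)\big)$ is even, and $0<\Lambda''\le1/\sigma$. The date 1 value is therefore

$$\beta\max_{y_f\in[0,1]}\Lambda\big(y_f-\tfrac12+m_{h,i}\big)=\beta\Lambda\big(\tfrac12+|m_{h,i}|\big).$$

This is a secondary kink that the taste shocks do not remove. Inequality (12) holds with $\kappa=\beta^2\Lambda'(\frac12)$ once $N\ge1/(\mu\sigma)$.

In all three cases, put $N=\lfloor\kappa^2/(32\mu\varepsilon)\rfloor$ and $b=\kappa/\sqrt N$. Draw $a$ uniformly from $\{\pm N^{-1/2}\}^N$, and define

$$\Gamma_a(y)=\max\{q\cdot y:\ \|q\|\le1,\ q\cdot a\le\tfrac12\},\qquad U_a=\{y:\ y\cdot a>\tfrac12\|y\|\}.$$

The function $\Gamma_a$ is convex, non-negative and 1-Lipschitz. Outside $U_a$ it equals $\|y\|$ and has the subgradient $y/\|y\|$, or $0$ at the origin. Also, $\Gamma_a(ta)=t/2$ for $t\ge0$.

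Let the date 0 reward be $-\frac\mu2\|y\|^2-b\,\Gamma_a(y)$. The reference model has $\|y\|$ in place of $\Gamma_a(y)$. By (12), the objective is at most $W(0)$ outside $U_a$. The portfolio $y=ba/(2\mu)$ is feasible for small $\varepsilon$, and there the objective is at least

$$W(0)+\frac{b^2}{8\mu}\ge W(0)+4\varepsilon.$$

Hoeffding's inequality gives $\mathbb P(y\in U_a)\le e^{-N/8}$. By (11), $C\ge\frac34e^{N/8}-1\ge\frac12e^{N/8}$ for small $\varepsilon$. ∎
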